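# On the Strong Consistency of the Kernel Rule for Function Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a random element of a metric space and $Y$ a binary label. Abraham, Biau and Cadre showed that, under a differentiation condition, the moving window classifier is consistent if the covering numbers at half the bandwidth are $o(n)$. For strong consistency they required $o(\sqrt{n/\log n})$ and a tail condition. We remove the tail condition and show that $O(n/\log\log n)$ is enough. We also show that $o(n)$ is enough once the bandwidth is multiplied by any constant larger than one. In Banach spaces there is a dichotomy. If the space is P-convex, as Hilbert spaces are, the condition $o(n)$ by itself gives strong consistency. In every other Banach space, the order $n/\log\log n$ is optimal.

*Index Terms* — Classification, kernel rule, strong consistency, metric entropy, small ball probability, P-convexity.

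*AMS Classification*: 62G08, 62H30, 46B20.

## 1 Introduction

Curves and other functional data can be classified by a local vote as soon as a distance between them is given. Let $(X,Y)$ take values in $\mathcal F\times\{0,1\}$, where $(\mathcal F,\rho)$ is a metric space. Write $\mu$ for the law of $X$, $\eta(x)=\mathbf P\{Y=1|X=x\}$, and $L^*$ for the Bayes risk. Given independent copies $(X_i,Y_i)$ of $(X,Y)$ and a bandwidth $h>0$, set
$$\eta_{n,h}(x)=\frac{\sum_{i=1}^nY_i\mathbf 1_{\{X_i\in B_{x,h}\}}}{\sum_{i=1}^n\mathbf 1_{\{X_i\in B_{x,h}\}}},$$
where $B_{x,h}$ is the closed ball and $0/0=0$. The *moving window rule* predicts 1 exactly when $\eta_{n,h}(x)>1/2$. Let $L_n(h)$ be its error probability given the data, and $L_n=L_n(h_n)$. The rule is *consistent* if $\mathbf EL_n\to L^*$ and *strongly consistent* if $L_n\to L^*$ almost surely.

In $\mathbb R^d$, both properties hold when $h_n\to0$ and $nh_n^d\to\infty$ (Devroye and Krzyżak [7]). General metric spaces were treated by Abraham, Biau and Cadre [1]. They assume that $\mu$ is carried by an increasing union of totally bounded sets $\mathcal F_k$, with covering numbers $\mathcal N_k$, and that the averages of $\eta$ over small balls converge to $\eta$ in measure. For $h_n\to0$, they obtain consistency when
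$$\mathcal N_k(h_n/2)=o(n)\quad\text{for every }k,\tag{1.1}$$
and strong consistency when, for some increasing sequence $(k_n)$,
$$\mathcal N_{k_n}(h_n/2)=o\big(\sqrt{n/\log n}\big)\quad\text{and}\quad\sum_n\mu(\mathcal F_{k_n}^c)<\infty.\tag{1.2}$$

Younso [20] extended these results to mixing data. Forzani, Fraiman and Llop [10] studied mean square consistency of kernel estimates under the condition $n\mu(B_{x,h_n})/\log n\to\infty$. For the nearest neighbor rule, see Cérou and Guyader [4], Kumari and Pestov [15] and Pestov [16]. Different rules, which are strongly consistent without any differentiation condition, were found by Hanneke, Kontorovich, Sabato and Weiss [12] and by Györfi and Weiss [11]. For the moving window rule itself, the gap between (1.1) and (1.2) has, to our knowledge, remained open.

We close this gap. Under the same two standing assumptions, either of the following gives strong consistency:
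$$\mathcal N_k(h_n/2)=O(n/\log\log n)\quad\text{for every }k,\tag{1.3}$$
$$\mathcal N_k(\theta h_n/2)=o(n)\quad\text{for some }\theta\in(0,1)\text{ and every }k.\tag{1.4}$$
These are the two extreme cases of a single theorem, which involves only small ball probabilities. It holds uniformly in the bandwidth, in the sense of Einmahl and Mason [9]. We also determine the Banach spaces in which (1.1) implies strong consistency, and show that (1.3) is optimal in all the others.

An iterated logarithm is familiar from almost sure convergence at a fixed point, where the number of voters has to grow faster than $\log\log n$ (see Devroye [5] for nearest neighbors). Neither (1.3) nor (1.4) provides that many voters, so we cannot argue point by point. We use instead the independence of votes taken in disjoint windows.

Section 2 contains the counterexamples and Section 3 the positive results. The remaining proofs are in Section 4.

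## 2 Failure of strong consistency of the moving window rule

For $\mathcal G\subset\mathcal F$, the *covering number* $\mathcal N(r,\mathcal G)$ is the least number of open balls of $\mathcal F$ of radius $r$ needed to cover $\mathcal G$. The *packing number* $\mathcal M(r,\mathcal G)$ is the largest number of points of $\mathcal G$ with pairwise distances greater than $r$. Thus $\mathcal M(r,\mathcal G)\le\mathcal N(r/2,\mathcal G)$.

A real Banach space is *P-convex* (Kottman [14]) if there are $m<\infty$ and $\theta\in(0,1)$ such that its closed unit ball contains at most $m$ points with pairwise distances greater than $2\theta$.

To a sequence $\delta_n\in[0,1)$ we attach, for $n\ge3$,
$$\ell_n=\log\min\{1/\delta_n,\ \log n\}.\tag{2.1}$$
In particular, $\ell_n=\log\log n$ when $\delta_n\equiv0$.

**Theorem 2.1** *Let $\mathcal F$ be an infinite dimensional Banach space and $0<\beta<1/3$. Let $(\delta_n)$ be nonincreasing with limit $0$ and such that $\ell_{n^2}=O(\ell_n)$. Let $v_n\ge1$ satisfy $v_n=o(\ell_n)$. There exist a compact set $K$, a probability measure $\mu$ on $K$ and a nonincreasing sequence $h_n\to0$ such that*
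$$\mathcal M\big((1-\delta_n)h_n,K\big)\le n/v_n\quad\text{for all large }n,\tag{2.2}$$
*while, for the constant regression function $\eta\equiv1-\beta$,*
$$\limsup_{n\to\infty}L_n\ge1-2\beta>\beta=L^*\quad\text{almost surely.}$$
*If $\mathcal F$ is not P-convex and $\delta_n\equiv0$, then (2.2) can be strengthened to $\mathcal N(h_n/2,K)\le n/v_n$.*

The set $K$ is a Cantor set with atoms added at all scales, as in the example of Preiss [17] (see also [4], [16]). Here the atoms cause no bias. Their role is to make a few observations take part in almost all the votes. Independent bad votes at different sample sizes were used in [15] for nearest neighbors with random tie-breaking.

**Preliminaries** Given integers $J,T\ge1$, let $\Omega=\{0,1\}^{J+T}$ and $I=\{J+1,\dots,J+T\}$. The *$j$-cell* $C_j(\omega)$ is the set of words of $\Omega$ that share their first $j$ digits with $\omega$. A *tree* consists of points $(x_\omega)_{\omega\in\Omega}$ and $(z_j)_{j\in I}$ of $\mathcal F$ and radii $r_{J+1}>\dots>r_{J+T}>0$ such that, for every $j\in I$:

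- **(T1)** $\|x_\omega-x_{\omega'}\|>r_j$ if $\omega,\omega'$ lie in different $j$-cells.
- **(T2)** For all $\omega$, $0<\|x_\omega-z_j\|<r_j$, and $\|x_\omega-z_i\|>r_j$ for $i\in I$, $i<j$.

We also ask for one of the following properties, again for every $j\in I$:

- **(T3)** $\|x_\omega-x_{\omega'}\|<(1-\frac1{6T})r_j$ if $\omega,\omega'$ lie in the same $j$-cell.
- **(T3′)** For each $j$-cell $C$, the set $\{x_\omega:\omega\in C\}$ lies in an open ball of radius $r_j/2$.

**Lemma 2.1** *For all $J,T\ge1$, every infinite dimensional Banach space contains a tree satisfying* (T3)*, and every Banach space that is not P-convex contains a tree satisfying* (T3′).

This lemma is proved in Section 4.4. Note that trees can be rescaled freely.

**Example** We now prove Theorem 2.1, using trees with (T3) for the first assertion and trees with (T3′) for the second.

*The set.* Start with $Q_0=\{0\}$ and $H_0=\emptyset$. At stage $s\ge1$, let $N=|Q_{s-1}|$ and, for an integer $J$ to be chosen, put
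$$T=\big\lfloor\exp(\ell_{2^J})/6\big\rfloor,\qquad V=2\Big\lceil\max_{2^J\le n\le2^{4J}}v_n\Big\rceil,\qquad n_j=VN2^j\quad(j\in I).$$
The dependence on $s$ is left implicit. We have $T\le J/2$, and $\delta_n\le1/(6T)$ for $n\ge2^J$. The hypotheses give $T\to\infty$ and $V=o(\log T)$ as $J\to\infty$.

Let $c=N2^s\log(2^{s+2}/\beta)+\beta N$, which does not depend on $J$. Choose $J$ so large that $2^J$ exceeds all the times $n_j$ of earlier stages, $v_n\le\sqrt n$ for $n\ge2^J$, and
$$2N\le2^{J/2},\qquad2^{-J}\le\beta2^{-s},\qquad\exp(-Te^{-cV})\le2^{-s}.\tag{2.3}$$
Take a tree with these parameters and set
$$Q_s=Q_{s-1}+\{x_\omega:\omega\in\Omega\},\qquad H_s=H_{s-1}\cup\big(Q_{s-1}+\{z_j:j\in I\}\big).$$
Let $\sigma_s$ be the largest of the radii of this tree and of the norms of its points. For $s\ge2$, we scale the tree down until:

- $\sigma_s$ is less than half the smallest radius of stage $s-1$;
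- distinct points of $Q_{s-1}\cup H_{s-1}$ are more than $5\sigma_s$ apart;
- the defining properties of the tree of stage $s-1$ hold for all points within $2\sigma_s$ of the corresponding $x_\omega$.

In particular $\sum_{s'\ge s}\sigma_{s'}\le2\sigma_s$. Let $K_0$ be the set of sums $\sum_sx^{(s)}_{\omega_s}$, with one point $x_\omega$ taken from each stage, and let $K=K_0\cup\bigcup_sH_s$. The set $K_0$ is compact, and the finite set $H_s\setminus H_{s-1}$ lies within $3\sigma_s$ of it. Hence $K$ is compact.

Fix a stage $s$ and $j\in I$. For $q\in Q_{s-1}$ and a $j$-cell $C$, the *block* $K(q,C)$ consists of the points of $K$ of the form $q+x_\omega+(\text{terms of later stages})$ with $\omega\in C$. These $N2^j$ blocks partition $K\setminus H_s$. By induction on $s$, $|H_s|\le N(1+T)\le N2^J\le|Q_s|$.

*The bandwidth.* Put $h_n=r_j$ from time $n_j$ up to, but excluding, the next such time. By the scaling conditions, each block has diameter at most $(1-\delta_n)h_n$ in case (T3), and lies in an open ball of radius $h_n/2$ in case (T3′). The packing or covering number in the theorem is therefore at most $|H_s|+N2^j\le2N2^j$. If $n\le2^{4J}$, this bound equals $2n_j/V\le n/v_n$. If $n>2^{4J}$, it is at most $2^{2J}\le\sqrt n\le n/v_n$. The entropy bounds follow.

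*The measure.* Give each point $q+z_j$ of stage $s$ the mass $(N2^j)^{-1}$. By (2.3), the total mass so placed over all stages is at most $\beta$. Spread the rest on $K_0$ by taking the $\omega_s$ independent and uniform. For given $s$ and $j$ the blocks have equal masses, which are thus at most $(N2^j)^{-1}$.

If $x\in K_0\cap K(q,C)$, then (T1), (T2) and the scaling conditions give
$$q+z_j\in B_{x,r_j}\cap K\subset K(q,C)\cup\{q+z_i:i\ge j\}.$$
Consequently,
$$n_j\,\mu(B_{x,r_j})\le3V.\tag{2.4}$$

*The error.* Let $\eta\equiv1-\beta$ and $R=2^sV$. Let $E_j$ be the event that each of the $N$ pairs $(q+z_j,0)$ occurs at least $R$ times among the observations with indices in $(n_j/2,n_j]$. There are $m=n_j/2$ such indices, and each pair has probability $\pi=\beta/(N2^j)$. Since $NR\le m/2$ and $N\pi\le1/2$, the multinomial formula gives
$$\mathbf P(E_j)\ge\Big(\frac{m\pi}{2R}\Big)^{NR}e^{-2N\pi m}=e^{-cV}.$$
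The $T$ events $E_j$ of a stage are independent. By (2.3) and the Borel–Cantelli lemma, almost surely one of them occurs at every sufficiently late stage. Let $j_s$ be the first such index at stage $s$, or $J+1$ if there is none.

Condition on all the labels and on those $X_i$ for which $Y_i=0$. This determines $j_s$, and the other $X_i$ remain independent with law $\mu$. Let $D_s$ be the measure of the set of $x\in K_0$ whose window at time $n_{j_s}$ contains more than $R$ observations with label 1. Markov's inequality and (2.4) yield $\mathbf ED_s\le3V/R=3\cdot2^{-s}$, so $D_s\to0$ almost surely.

When $E_{j_s}$ occurs, the rule predicts 0 at every other point of $K_0$. Then $L_{n_{j_s}}\ge(1-\beta)(1-\beta-D_s)$, which proves the theorem. ■

## 3 Strongly consistent classification in function spaces

### 3.1 Notation and assumptions

We return to a general metric space and keep the two assumptions of [1].

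**(H1)** There are totally bounded sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$ whose union has $\mu$-measure one.

We write $\mathcal N_k(r)=\mathcal N(r,\mathcal F_k)$ and $\mathcal M_k(r)=\mathcal M(r,\mathcal F_k)$. Under (H1), the support of $\mu$ is separable and has full measure, and $x$ will range over this support. Put
$$\mu_x(h)=\mu(B_{x,h}),\qquad\bar\eta_h(x)=\frac1{\mu_x(h)}\int_{B_{x,h}}\eta\,\mathrm d\mu.$$

**(H2)** $\bar\eta_h\to\eta$ in $\mu$-probability as $h\to0$.

Assumption (H1) can be met in every separable space, and (H2) holds whenever $\eta$ is continuous $\mu$-almost everywhere. Both hold in the examples of Section 2, with $\mathcal F_k=K$.

### 3.2 Examples

• Hilbert spaces are P-convex. Indeed, $m$ points of the unit ball satisfy $\sum_{i<j}\|x_i-x_j\|^2\le m^2$, so at most 8 of them can be pairwise more than $3/2$ apart. Finite dimensional spaces are P-convex by compactness. So are uniformly convex and uniformly smooth spaces [14], which include $L_p$ for $1<p<\infty$.

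• P-convex spaces are reflexive [14]. The last assertion of Theorem 2.1 therefore applies to $C[0,1]$ and $L_1[0,1]$.

• Let $X$ lie in a ball $K$ of $\alpha$-Hölder functions on $[0,1]^d$, with the supremum distance. Then $\log\mathcal N(r,K)\le Ar^{-d/\alpha}$ for some $A$ ([19], Section 2.7). Condition (1.3) holds for
$$h_n=2\Big(\frac{A}{\log n-\log\log\log n}\Big)^{\alpha/d}.$$
Deriving (1.2) from the same entropy bound requires a bandwidth asymptotically $2^{\alpha/d}$ times as large.

### 3.3 Results

In the next two theorems, $(\delta_n)$ is an arbitrary sequence in $[0,1)$ and $\ell_n$ is given by (2.1). No monotonicity or regularity is required of any sequence.

**Theorem 3.1** [STRONG CONSISTENCY] *Assume* (H1) *and* (H2)*. Let $0<a_n\le b_n\to0$ and*
$$W_n=n\,\mu_X\big((1-\delta_n)a_n\big).$$
*If $W_n\to\infty$ in probability and $\ell_n/W_n$ is bounded in probability, then almost surely*
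$$\sup_{a_n\le h\le b_n}\int|\eta_{n,h}-\eta|\,\mathrm d\mu\to0\qquad\text{and}\qquad\sup_{a_n\le h\le b_n}L_n(h)\to L^*.$$

In particular, the bandwidth may be selected in $[a_n,b_n]$ from the data in any way.

**Theorem 3.2** [ENTROPY CONDITIONS] *Assume* (H1)*,* (H2) *and $h_n\to0$. If, for every $k$, $\mathcal M_k((1-\delta_n)h_n)$ is both $o(n)$ and $O(n/\ell_n)$, then the rule is strongly consistent. In particular, it is strongly consistent under (1.3), and under (1.4).*

By Theorem 2.1, the order $n/\ell_n$ is optimal in every infinite dimensional Banach space, for all the sequences $(\delta_n)$ allowed there.

**Theorem 3.3** [DICHOTOMY] *Let $\mathcal F$ be a Banach space.*

*(i) If $\mathcal F$ is P-convex, then* (H1)*,* (H2)*, $h_n\to0$ and (1.1) imply strong consistency.*

*(ii) If $\mathcal F$ is not P-convex, this implication is false. Moreover, (1.3) ceases to be sufficient if $\log\log n$ is replaced by any positive sequence $v_n=o(\log\log n)$.*

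Our last statement requires no entropy bound.

**Corollary 3.1** *Assume* (H1) *and $h_n\to0$. Suppose that the rule with bandwidth $h_n$ is consistent when $X$ has law $\mu$ and $Y\equiv1$. Then, for every $c>1$ and every $\eta$ satisfying* (H2)*, the rule with bandwidth $ch_n$ is strongly consistent. For $c=1$, this statement fails in every infinite dimensional Banach space.*

## 4 Proofs

### 4.1 Preliminary results

Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit rate Poisson process independent of the data. The triples $(\tau_i,X_i,Y_i)$ then form a Poisson point process. Define
$$N_t(x,h)=\sum_{\tau_i\le t}\mathbf 1_{\{X_i\in B_{x,h}\}},\qquad S_t(x,h)=\sum_{\tau_i\le t}Y_i\mathbf 1_{\{X_i\in B_{x,h}\}},$$
$$\Delta_t(x,h)=|N_t(x,h)-t\mu_x(h)|+|S_t(x,h)-t\mu_x(h)\bar\eta_h(x)|.$$
Since $S_{\tau_n}=\eta_{n,h}N_{\tau_n}$ and $0\le\eta_{n,h}\le1$,
$$|\eta_{n,h}(x)-\bar\eta_h(x)|\le\frac{\Delta_{\tau_n}(x,h)}{\tau_n\mu_x(h)}.\tag{4.1}$$

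For $m>0$, let $q_x(m)=\inf\{r\ge0:\mu_x(r)\ge m\}$, with the conventions $\inf\emptyset=\infty$ and $\mu_x(\infty)=1$. Then $h<q_x(m)$ if and only if $\mu_x(h)<m$. By right continuity in $(t,h)$, the suprema of $\Delta$ and the conditions on radii used below can be restricted to rational values, which settles measurability.

**Lemma 4.1** *For all $x$, all $t_0,m>0$ and $0<\lambda\le1$,*
$$\mathbf P\Big\{\sup_{t\le t_0}\ \sup_{0<h<q_x(m)}\Delta_t(x,h)>2\lambda t_0m\Big\}\le16\exp(-\lambda^2t_0m/4).$$

**Proof** It is enough to treat a finite set of radii, with largest element $h^*<q_x(m)$. Let $\xi(t,h)$ be either of the two centered counts, taken with either sign, and let $u=\lambda/2$. The process $\max_he^{u\xi(t,h)}$ is a submartingale in $t$, and $e^{u\xi(t_0,h)/2}$ is a submartingale in $h$. Apply Doob's maximal inequality to the first and his $L_2$ inequality to the second:
$$\mathbf P\Big\{\sup_{t\le t_0}\max_h\xi(t,h)>\lambda t_0m\Big\}\le4e^{-u\lambda t_0m}\,\mathbf Ee^{u\xi(t_0,h^*)}\le4e^{(u^2-u\lambda)t_0m}.$$
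The last step uses $e^{\pm u}-1\mp u\le u^2$. Now sum over the four choices of $\xi$. ■

The next lemma adapts the moment argument of Schmidt, Siegel and Srinivasan [18] to a dependency graph (compare Janson [13]).

**Lemma 4.2** *Let $(Z(x))_{x\in A}$ be jointly measurable indicator variables with $\mathbf EZ(x)\le p$. Let $\Gamma\subset A^2$ be measurable and symmetric, with $\mu^{\otimes2}(\Gamma)\le d$ for some $d>0$. Suppose that $Z(x_1),\dots,Z(x_k)$ are independent whenever no pair $(x_i,x_l)$, $i\ne l$, lies in $\Gamma$. Then, for $t>4p$,*
$$\mathbf P\Big\{\int_AZ\,\mathrm d\mu>t\Big\}\le(4p/t)^{t^2/(8d)}.$$

**Proof** Let $A'$ be the set of $x\in A$ whose section in $\Gamma$ has measure at most $2d/t$. Then $\mu(A\setminus A')\le t/2$. On the event considered, $G=\{x\in A':Z(x)=1\}$ therefore has measure greater than $t/2$.

Put $k=\lfloor t^2/(8d)\rfloor+1$. The sections of any $k-1$ points of $G$ cover a set of measure at most $t/4$. Choosing points successively, we see that the $k$-tuples of $G$ with no pair in $\Gamma$ have $\mu^{\otimes k}$-measure at least $(t/4)^k$ on this event. By Fubini's theorem and independence, the expectation of that measure is at most $p^k$. Markov's inequality gives the bound $(4p/t)^k$. ■

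The following deterministic lemma is the key step. It will bound the sum, over all dyadic sample sizes, of the probabilities that two windows overlap.

**Lemma 4.3** *Fix $x$, $M>0$, $\delta\in(0,1)$ and an integer $L\ge1$. Let $\mathcal J$ be the set of integers $j\ge1$ for which some radius $t_j>0$ satisfies*
$$\mu_x\big((1-\delta)t_j\big)\ge M2^{-j}\qquad\text{and}\qquad\mu_x(t_j)<M2^{L-j}.$$
*Then*
$$\sum_{j\in\mathcal J}\mu_x\big(2q_x(M2^{L-j})\big)\le5L/\delta.$$

**Proof** Write $q_j=q_x(M2^{L-j})$, and let $j_1<j_2<\cdots$ be the elements of $\mathcal J$ in one residue class modulo $L$. Since $M2^{L-j_{k+1}}\le M2^{-j_k}$,
$$t_{j_{k+1}}<q_{j_{k+1}}\le(1-\delta)t_{j_k}.$$
With $s=\lceil1/\delta\rceil$, iteration gives $2q_{j_{k+s}}\le2(1-\delta)^st_{j_k}\le t_{j_k}$. Using $M2^{-j_1}\le1$, we obtain
$$\mu_x(2q_{j_{k+s}})\le\min\{1,M2^{L-j_k}\}\le\min\{1,2^{-(k-2)L}\}.$$
These bounds sum to at most 3 over $k\ge1$. Each of the first $s$ terms is at most 1, so the class contributes at most $s+3\le5/\delta$. There are $L$ classes. ■

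The last lemma sharpens Lemma 4.2 of [1]. It is a measure version of the Caro–Wei bound on the independence number of a graph, with the usual proof (see [2]).

**Lemma 4.4** *For all $k$ and $r>0$, $\displaystyle\int_{\mathcal F_k}\frac{\mu(\mathrm dx)}{\mu_x(r)}\le\mathcal M_k(r)$.*

**Proof** Retain $X_i$ if it lies in $\mathcal F_k$ and no earlier observation is within distance $r$ of it. At most $\mathcal M_k(r)$ points are retained. Their expected number is $\sum_{i\ge1}\int_{\mathcal F_k}(1-\mu_x(r))^{i-1}\mu(\mathrm dx)$, which is the stated integral. ■

### 4.2 Proof of Theorem 3.1

The standard plug-in bound ([6], Theorem 2.2) reads $0\le L_n(h)-L^*\le2\int|\eta_{n,h}-\eta|\,\mathrm d\mu$. By (H2) and boundedness, $\sup_{h\le b_n}\int|\bar\eta_h-\eta|\,\mathrm d\mu\to0$. It remains to control $\int|\eta_{n,h}-\bar\eta_h|\,\mathrm d\mu$.

If $x$ is an atom, then $\mu_x(h)\ge\mu(\{x\})>0$ for all $h$. The Glivenko–Cantelli theorem, applied to the numerator and the denominator of $\eta_{n,h}(x)$, gives $\sup_h|\eta_{n,h}(x)-\bar\eta_h(x)|\to0$ almost surely. There are countably many atoms, so their total contribution vanishes by dominated convergence.

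Let $\mathcal D$ be the set of points that are not atoms. It suffices to show that, for each $\varepsilon\in(0,1)$, almost surely
$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le b_n}\int_{\mathcal D}|\eta_{n,h}-\bar\eta_h|\,\mathrm d\mu\le5\varepsilon.\tag{4.2}$$

*Constants.* Put $\kappa=2^{-13}\varepsilon^2$ and $\kappa'=\kappa\varepsilon^2/16$. Choose an integer $M_0$ with $e^{\kappa M_0/2}\ge64/\varepsilon$. Choose $C\ge1$ with $\mathbf P\{\ell_n>CW_n\}\le\varepsilon$ for large $n$. The diagonal of $\mathcal D^2$ is a null set, so there is $b>0$ such that
$$\mu^{\otimes2}\{(x,x')\in\mathcal D^2:\rho(x,x')\le2b\}\le\frac{\kappa'}{6C}.\tag{4.3}$$

*Bad events.* Consider integers $j\ge1$, $M\ge M_0$ and $i\ge0$. They will correspond to a sample size near $2^j$ and a window of mass between $M16^i2^{-j}$ and $M16^{i+1}2^{-j}$.

If $j\le3e^{2CM}$, let $A_{jMi}=\mathcal D$. Otherwise, let $A_{jMi}$ be the set of $x\in\mathcal D$ for which some $h>0$ satisfies
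$$\mu_x\big((1-e^{-2CM})h\big)\ge M2^{-j}\qquad\text{and}\qquad\mu_x(h)<M16^{i+1}2^{-j}.\tag{4.4}$$
Put $r_{jMi}(x)=\min\{b,\,q_x(M16^{i+1}2^{-j})\}$, and let $Z_{jMi}(x)$ be the indicator of the event
$$\sup_{t\le2^{j+1}}\ \sup_{0<h<r_{jMi}(x)}\Delta_t(x,h)>\frac{\varepsilon M16^i}4.$$
The bad events are
$$E_{jMi}=\Big\{\int_{A_{jMi}}Z_{jMi}\,\mathrm d\mu>\varepsilon2^{-i}\Big\}.$$

*Summability.* Lemma 4.1, with $t_0=2^{j+1}$, $m=M16^{i+1}2^{-j}$ and $\lambda=\varepsilon/256$, gives
$$\mathbf EZ_{jMi}(x)\le p:=16\exp(-\kappa M16^i).$$
By the choice of $M_0$,
$$\frac{4p}{\varepsilon2^{-i}}\le\exp(-\kappa M16^i/2).\tag{4.5}$$

The variable $Z_{jMi}(x)$ depends only on the Poisson points located within distance $r_{jMi}(x)$ of $x$. The independence hypothesis of Lemma 4.2 therefore holds for
$$\Gamma_{jMi}=\{(x,x')\in A_{jMi}^2:\rho(x,x')\le r_{jMi}(x)+r_{jMi}(x')\}.$$
Let $d_{jMi}=\mu^{\otimes2}(\Gamma_{jMi})$. By (4.3), $d_{jMi}\le\kappa'/(6C)$. Moreover, the two points of a pair in $\Gamma_{jMi}$ are within twice the larger of their radii, so
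$$d_{jMi}\le2\int_{A_{jMi}}\mu_x\big(2r_{jMi}(x)\big)\,\mu(\mathrm dx).$$
Sum over $j$. Bound the integral by 1 when $j\le3e^{2CM}$, and apply Lemma 4.3 to the other terms, with $L=4(i+1)$ and $\delta=e^{-2CM}$. This yields
$$\sum_{j\ge1}d_{jMi}\le6e^{2CM}+40(i+1)e^{2CM}\le46(i+1)e^{2CM}.\tag{4.6}$$

By Lemma 4.2 and (4.5),
$$\mathbf P(E_{jMi})\le\exp\Big(-\frac{\kappa'M4^i}{d_{jMi}}\Big)\le\exp\Big(-\frac{\kappa'}{2d_{jMi}}\Big)e^{-3CM4^i}\le\frac{2d_{jMi}}{\kappa'}\,e^{-3CM4^i}.$$
If $d_{jMi}=0$, the probability is zero, as is seen by letting $d\downarrow0$ in Lemma 4.2. Combining with (4.6),
$$\sum_{j,M,i}\mathbf P(E_{jMi})\le\frac{92}{\kappa'}\sum_{M,i}(i+1)e^{-M4^i}<\infty.$$
Hence, almost surely, for all large $j$ none of the events $E_{jMi}$ occurs. Also, almost surely, $n/2\le\tau_n\le2n$ for large $n$. Fix an outcome with both properties.

*Conclusion.* Let $n$ be large, so that in particular $b_n<b$. Define $j$ by $2^{j-1}<n\le2^j$, which gives $2^{j-2}\le\tau_n\le2^{j+1}$. Put
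$$M=\max\{M_0,\lfloor\ell_n/C\rfloor\},\qquad G_n=\{x\in\mathcal D:n\mu_x((1-\delta_n)a_n)\ge M\}.$$
The assumptions on $W_n$ give $\mu(\mathcal D\setminus G_n)\le2\varepsilon$. We also have $\ell_n\le2CM$. If $j>3e^{2CM}$, then $\log n>e^{2CM}$, and (2.1) forces $\delta_n\ge e^{-2CM}$.

Take $h\in[a_n,b_n]$ and $x\in G_n$. Since $\mu_x((1-\delta_n)h)\ge M2^{-j}$, there is $i\ge0$ with
$$M16^i2^{-j}\le\mu_x(h)<M16^{i+1}2^{-j}.$$
Then $h<r_{jMi}(x)$. Furthermore $x\in A_{jMi}$, because either $j\le3e^{2CM}$ or $h$ satisfies (4.4). As $\tau_n\mu_x(h)\ge M16^i/4$, inequality (4.1) shows that $|\eta_{n,h}(x)-\bar\eta_h(x)|\le\varepsilon$ unless $Z_{jMi}(x)=1$. Therefore
$$\int_{\mathcal D}|\eta_{n,h}-\bar\eta_h|\,\mathrm d\mu\le2\varepsilon+\varepsilon+\sum_{i\ge0}\int_{A_{jMi}}Z_{jMi}\,\mathrm d\mu\le5\varepsilon$$
for all $h\in[a_n,b_n]$. This is (4.2). ■

### 4.3 Proofs of Theorems 3.2 and 3.3 and of Corollary 3.1

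**Proof of Theorem 3.2** Take $a_n=b_n=h_n$. By Lemma 4.4 and Markov's inequality, for all $u>0$ and all $k$,
$$\mathbf P\{W_n\le u\}\le\mu(\mathcal F_k^c)+\frac un\,\mathcal M_k\big((1-\delta_n)h_n\big).\tag{4.7}$$
Fixing $u$ and letting first $n$ and then $k$ grow shows that $W_n\to\infty$ in probability. Taking $u=\ell_n/C$, with first $k$ and then $C$ large, shows that $\ell_n/W_n$ is bounded in probability. Thus Theorem 3.1 applies. Since $\mathcal M_k(r)\le\mathcal N_k(r/2)$, conditions (1.3) and (1.4) are covered by $\delta_n\equiv0$ and $\delta_n\equiv1-\theta$, respectively. ■

**Proof of Theorem 3.3** Let $\mathcal F$ be P-convex with constants $m$ and $\theta$. A ball of radius $h/2$ contains at most $m$ points pairwise more than $\theta h$ apart. Hence $\mathcal M_k(\theta h_n)\le m\mathcal N_k(h_n/2)=o(n)$, and (i) follows from Theorem 3.2 with $\delta_n\equiv1-\theta$.

A space that is not P-convex is infinite dimensional. For (ii), enlarge $v_n$ so that $1\le v_n\to\infty$ and still $v_n=o(\log\log n)$. Then apply the last assertion of Theorem 2.1, with $\mathcal F_k=K$. ■

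**Proof of Corollary 3.1** When $Y\equiv1$, we have $L^*=0$ and $\mathbf EL_n=\int(1-\mu_x(h_n))^n\mu(\mathrm dx)$. This tends to zero if and only if $n\mu_X(h_n)\to\infty$ in probability. Theorem 3.1, with $a_n=b_n=ch_n$ and $\delta_n\equiv1-1/c$, gives the first claim. For the second, use Theorem 2.1 with $\delta_n\equiv0$ and $v_n\to\infty$. By (4.7), that example satisfies $n\mu_X(h_n)\to\infty$ in probability. ■

### 4.4 Proof of Lemma 2.1

**Trees with (T3).** By Dvoretzky's theorem [8], an infinite dimensional Banach space contains, for every $\varepsilon>0$, a $(1+\varepsilon)$-isomorphic copy of every finite dimensional Euclidean space. A tree is defined by finitely many strict inequalities, so it is enough to construct one in Euclidean space.

Take orthonormal vectors $e_0$ and $e_C$, one for each cell $C$. For $j\in I$, put $R_j=12T-3(j-J-1)$, and define $w_j>0$ by $2\sum_{i\ge j}w_i^2=R_j^2$. Set
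$$x_\omega=\sum_{j\in I}w_je_{C_j(\omega)},\qquad z_j=\big((R_j-2)^2-72T^2\big)^{1/2}e_0,\qquad r_j=R_j-1.$$
The square root is defined because $R_j-2>9T$. Since $\|x_\omega\|^2=72T^2$, we get $\|x_\omega-z_j\|=R_j-2$, which gives (T2). Points of different $j$-cells are at least $R_j$ apart, which gives (T1). Points of the same $j$-cell are at most $r_j-2$ apart, and $r_j<12T$, which gives (T3).

**Trees with (T3′).** Suppose that $\mathcal F$ is not P-convex.

*Step 1: a model space.* Let $U$ be the real vector space with basis $(u_a)_{a\in\mathbb Q}$. There is a seminorm $\|\cdot\|_U$ with the following properties.

- (a) $\|u_a\|_U=1$, and $\|u_a-u_b\|_U=2$ for $a\ne b$.
- (b) It is invariant under increasing bijections of the index set $\mathbb Q$.
- (c) Given finitely many vectors of $U$ and $\varepsilon>0$, some linear map $\Phi:U\to\mathcal F$ satisfies $\big|\|\Phi v\|-\|v\|_U\big|\le\varepsilon$ for each of them.

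This is the construction of Brunel and Sucheston [3], which we recall. Enumerate the finite sequences of rationals. For each $k$, the unit ball contains arbitrarily large families with pairwise distances above $2-1/k$. By Ramsey's theorem, we can extract $y_1^k,\dots,y_k^k$ such that, for each of the first $k$ sequences $(\alpha_1,\dots,\alpha_l)$, the norms $\|\sum_i\alpha_iy^k_{p_i}\|$ with $p_1<\dots<p_l$ differ by at most $1/k$. Along a diagonal subsequence, these norms converge for all rational coefficients, and hence for all real ones. The limit defines $\|\sum_i\alpha_iu_{a_i}\|_U$ for $a_1<\dots<a_l$, and (a)–(c) follow.

By (c), it suffices to construct the tree, together with the centers required by (T3′), in $U$.

For $a<b$, let $D_{ab}$ be the set of linear forms $f$ with $|f|\le\|\cdot\|_U$ and $f(u_a-u_b)=2$. Such a form has $f(u_a)=1$ and $f(u_b)=-1$. By the Hahn–Banach theorem, $D_{ab}$ is nonempty and gives the one-sided derivatives of the seminorm: as $\tau\downarrow0$,
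$$\|u_a-u_b+\tau v\|_U=2+\tau\psi_{ab}(v)+o(\tau),\qquad\psi_{ab}(v)=\max_{f\in D_{ab}}f(v).\tag{4.8}$$

*Step 2: directions that separate cells.* Identify $\Omega$, in lexicographic order, with $\{1,\dots,2^{J+T}\}\subset\mathbb Q$. The cells of levels $j=1,\dots,J+T$ become intervals of integers. Call $C<C'$ *siblings* if they are the two $j$-cells of a $(j-1)$-cell. We claim that there are vectors $y_C\in U$ and $\gamma>0$ such that:

- (A) $\psi_{\omega\omega'}(y_C-y_{C'})\ge\gamma$ for all siblings $C<C'$ and all $\omega\in C$, $\omega'\in C'$.
- (B) For any real numbers $w_j$, the value $\psi_{0\omega}\big(-\sum_jw_jy_{C_j(\omega)}\big)$ does not depend on $\omega$.

Suppose first that, for all $a<b$, each $f\in D_{ab}$ takes a constant value $\alpha(f)$ on $\{u_c:c\ne a,b\}$. Put $y_C=\sum_{\omega\in C}u_\omega$. Siblings have equal sizes, so (A) holds with $\gamma=2$. For $f\in D_{0\omega}$,
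$$f(y_{C_j(\omega)})=-1+(2^{J+T-j}-1)\alpha(f).$$
By (b), the set of possible values of $\alpha(f)$ does not depend on $\omega$. This gives (B).

Otherwise, some $f\in D_{ab}$ is not constant on that set. Then $f(u_c)\ne f(u_d)$ either for some $c<a<d<b$ or for some $a<c<b<d$. For a $j$-cell $C$, put
$$p(C)=\min C-\frac1{j+1}\ \text{ in the first case},\qquad p(C)=\max C+\frac1{j+1}\ \text{ in the second}.$$
Let $y_C=\pm u_{p(C)}$, with the sign of $f(u_c-u_d)$. For siblings, $(p(C),\omega,p(C'),\omega')$ is ordered in the same way as $(c,a,d,b)$. So (b) gives (A), with $\gamma=|f(u_c-u_d)|$. The relative order of $0,\omega,p(C_1(\omega)),\dots,p(C_{J+T}(\omega))$ is the same for all $\omega$, so (b) also gives (B).

*Step 3: the tree.* Let $w_j=\lambda^j$, with $0<\lambda<1/2$ so small that
$$\max_C\|y_C\|_U\sum_{i>j}w_i\le\gamma w_j/8\quad\text{for all }j.\tag{4.9}$$
Let $\psi$ be the common value in (B). For $\tau>0$, set
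$$x_\omega=u_\omega+\tau\sum_{i=1}^{J+T}w_iy_{C_i(\omega)},\qquad z_j=\big(1+\tau(\gamma w_j/3-\psi)\big)u_0,\qquad r_j=2+\tau\gamma w_j/2.$$

The vector $\tau\sum_{i\le j}w_iy_{C_i(\omega)}$ depends only on the $j$-cell of $\omega$. By (4.9), its distance to $x_\omega$ is at most $1+\tau\gamma w_j/8<r_j/2$. This is (T3′).

If $\omega<\omega'$ first differ at digit $i\le j$, evaluate at $x_\omega-x_{\omega'}$ a form attaining the maximum in (A). With (4.9), this gives
$$\|x_\omega-x_{\omega'}\|_U\ge2+\tau(\gamma w_i-\gamma w_i/4)>r_j,$$
which is (T1).

Finally, every $f\in D_{0\omega}$ has $f(u_0)=1$. Hence (4.8) and (B) give, for every $\omega$,
$$\|z_j-x_\omega\|_U=2+\tau\gamma w_j/3+o(\tau).$$
Since $w_j/3<w_j/2<w_i/3$ for $i<j$, property (T2) holds once $\tau$ is small enough. ■
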